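# The Extent of the Just-in-Time Liquidity Paradox: Monotone Gains in Weighted Pools and a Square-Root Threshold for Small Fees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a just-in-time (JIT) liquidity provider (LP) lowers the fee revenue of passive LPs in the game of Capponi, Jia, and Zhu. For constant product pools, they showed that the effect changes sign at most once as the uninformed trader's private value shock grows, over the range where JIT deposits are finite. We prove that on this range the effect is strictly increasing, in every weighted product pool and for every positive fee and arrival probability. Allowing unbounded deposits extends the game to all shock sizes. In constant product pools with pro-rata fees, crowding out then occupies a bounded interval of shocks, and we determine exactly when this interval is nonempty. In weighted pools, we give bounds on the passive LPs' loss that are sharp as the fee vanishes. Transferring half of the JIT LP's fees always eliminates this loss, and no smaller fraction does so for every fee. For pricing curves with log-convex depth and convex volume, and small pro-rata fees, we prove that a threshold exists and follows an explicit square-root law.

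## 1 Introduction

Automated market makers (AMMs) depend on passive LPs, whose fees from uninformed traders must cover their losses to informed ones. A JIT LP bears no such losses, because it inspects a pending order before deciding whether to join the pool. Its deposit dilutes the passive LPs' share of the fee. It also improves execution, which induces larger orders.

Capponi, Jia, and Zhu (2023), henceforth CJZ, compare these two forces in a constant product pool. Let $f$ be the fee rate, $\pi$ the JIT LP's arrival probability, and $\zeta_U$ the uninformed trader's private value shock. Their equilibrium exists when $\zeta_U$ exceeds a cutoff $\underline\zeta$. Their main result, Theorem 3.3, is a dichotomy on this range: either passive LPs never lose from the JIT LP's presence, or they lose exactly when $\zeta_U$ is below some $\zeta^\star$. For $\pi=1$ they find $\zeta^\star=(\sqrt f+\sqrt{1+f})^2$. For $\pi<1$ the theorem does not say which case holds or where $\zeta^\star$ lies.

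How general is this threshold, and how much is at stake below it? We show that for $\zeta_U\ge\underline\zeta$ the passive LPs' revenue gain is *strictly increasing* in $\zeta_U$, which implies the dichotomy. This holds in every weighted product pool, for all positive fees and arrival probabilities, any mix of buyers and sellers, and any partial transfer of JIT fees. Monotonicity is what makes unequal weights tractable. Buyers and sellers then face different curves, and a sum of two functions that each change sign once may change sign many times.

For constant product pools with pro-rata fees, we settle the dichotomy by an explicit inequality. Crowding out occurs at some shock size whenever $f\le1/3$, and the threshold is largest at $\pi=1$. We also cover shocks below $\underline\zeta$ by allowing unbounded deposits. When $\pi<1$, passive LPs gain at the smallest shocks as well as at large ones, so the paradox is confined to a window.

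We then measure the loss. In any weighted pool with pro-rata fees, passive LPs keep at least the fraction $4(1-\pi)/(4-3\pi)$ of their revenue from uninformed flow. Handing them half of the JIT LP's fees turns every loss into a gain. Neither constant can be improved uniformly over fees.

Finally, we treat all pricing curves with log-convex depth and convex volume. For small pro-rata fees a threshold exists, and $\zeta^\star-1$ is asymptotic to an explicit multiple of $\sqrt f$. Some shape restriction is needed, since without one the gain can change sign any number of times.

### 1.1 Literature Review

The closest work is CJZ, whose Theorem 3.3 is, to our knowledge, the strongest existing result on the sign of this equilibrium effect for a single JIT LP. The game, the notion of crowding out, and the two-tiered fee are theirs. Their proof applies Jensen and covariance inequalities to closed-form constant product expressions. For $\pi=1$, their Proposition A.14 links crowding out to the slope of the JIT LP's best response, and this link underlies the second term of our decomposition (3). Their Theorem 4.3 shows that larger transfers help passive LPs when $f<\pi$ and shocks are large. Our one-half rule holds at every shock size and compares with a market that has no JIT LP.

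Llacer Trotti et al. (2025) optimize a JIT position in a concentrated liquidity pool against a given swap, so order size does not respond to JIT liquidity in their model. Wan and Adams (2022) and Xiong et al. (2023) document JIT activity. Sadeghi et al. (2026) measure the gap between the returns of active and passive LPs.

Describing an AMM by its depth at each price is standard; see Goyal et al. (2022). Signing a quantity effect through curvature is familiar from the theory of price discrimination (Aguirre, Cowan, and Vickers 2010). Our main tool is a pair of differential equations for two curvature indices of the pool, which takes the place of closed-form best responses.

### 1.2 Institutional Details

A weighted product pool, as in Balancer (Martinelli and Mushegian 2019), holds a weighted geometric mean of its reserves constant. Equal weights give the constant product rule. A deposit scales up the pool without moving its price.

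For example, suppose a JIT LP triples the pool just before an order of \$300. The order executes at the average price that a \$100 order would have received from the original pool. Passive LPs earn fees on \$100. The JIT LP earns the fees and the slippage on the other \$200.

## 2 Model

We use the game of CJZ with a general pricing curve. Both coins are measured by their value at the initial fundamental price.

### 2.1 Automated Market Maker

**Pricing Function.** Each direction $i\in\{\text{sell},\text{buy}\}$ has a *trading curve* $g_i$. We omit the index when one direction is fixed. One unit of liquidity pays $g(y)$ for an input $y$, where $g$ is smooth on $[0,\infty)$ and
$$g(0)=0,\qquad g'(0)=1,\qquad g''<0,\qquad g'(\infty)=0.$$
With $L$ units of liquidity, an order $\mu$ receives $Lg(\mu/L)$ and pays a fee $f\mu$, where $f>0$. As in CJZ, swaps do not leave the range in which liquidity is active.

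The *average slippage* of an input $y$ is $s=1-g(y)/y$, and its *marginal slippage* is $z=1-g'(y)$. Write $y=q(z)$ for $z\in[0,1)$, and define
$$\ell=q',\qquad \kappa=\ell'/\ell,\qquad H(z)=q(z)+g(q(z)).$$
Here $\ell$ is the pool's depth, and $H$ is the volume of a trade together with its reversal. Note that $H'=(2-z)\ell$. Put $\ell_0=\ell(0)$ and $\kappa_0=\kappa(0)$.

**Definition.** A trading curve is *regular* if $\ell$ is log-convex and $H$ is convex. Equivalently, $\kappa$ is nondecreasing and $\kappa(z)\ge1/(2-z)$.

**Weighted Pools.** Let $w\in(0,1)$ be the weight of the output coin and $X$ the reserve of the input coin. Then
$$g'(y)=(1+y/X)^{-1/w},\qquad \ell(z)=wX(1-z)^{-1-w},\qquad \kappa(z)=\frac{1+w}{1-z},$$
so the curve is regular. The opposite direction has weight $1-w$ and the same $\ell_0=wX$. The constant product pool of CJZ has $w=1/2$ and $X=1$.

### 2.2 Sequential Game

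**Period 1.** Passive LPs decide whether to deposit. If none does, there is no trade. Otherwise all payoffs scale with their total deposit, which we normalize to one.

**Period 2.** An informed trader arrives with probability $\alpha$. Otherwise an uninformed trader arrives, who trades in direction $i$ with probability $\psi_i$. Relative to the fundamental price, he values the coin he receives $\zeta_U>1+f$ times as highly as the coin he pays. The trader submits an order $\mu\ge0$.

**Period 3.** With probability $\pi$, a JIT LP observes the order and the trader's type. It raises total liquidity to a level $L\in[1,\infty]$ of its choice.

**Period 4.** The swap executes and the JIT LP withdraws. It keeps a fraction $\lambda\in(0,1]$ of its pro-rata fee, and passive LPs receive the rest. The baseline of pro-rata fees is $\lambda=1$. We write $\varphi=\lambda f$.

**Period 5.** After an informed trade, the price moves as the trader foresaw. After an uninformed trade, an arbitrageur restores the passive reserves and pays the fee on that trade.

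CJZ require $L<\infty$, which is why their equilibrium fails to exist for small shocks. The action $L=\infty$ means that the JIT LP fills the whole order without slippage. Proposition 3.1 shows that this is the limit of large finite endowments.

### 2.3 Strategies and Utilities

We study pure subgame-perfect equilibria. Indifferent traders and JIT LPs choose the smaller quantity, and indifferent passive LPs deposit.

Against an uninformed order, choosing $L$ amounts to choosing the part $y=\mu/L\in[0,\mu]$ left to the passive pool. The JIT LP maximizes $(\mu-y)(\varphi+s(y))$. Anticipating its response $y(\mu)$, the trader maximizes
$$\tau\mu-(1-\pi)\mu\, s(\mu)-\pi\mu\, s(y(\mu)),\qquad\text{where }\ \tau=1-\frac{1+f}{\zeta_U}\in(0,1).\tag{1}$$
We use $\tau$ and $\zeta_U$ interchangeably as measures of the shock.

The passive LPs' expected revenue from an uninformed trader is $\mathcal R(\pi)=f\sum_i\psi_iV_i$, where
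$$V=(1-\pi)\big(\mu+g(\mu)\big)+\pi\big(y+g(y)+(1-\lambda)(\mu-y)\big).\tag{2}$$
The transfer applies only to the swap in which the JIT LP takes part, as in the proof of CJZ's Theorem 4.4. (Their proof of Proposition 4.1 also applies it to the reverse trade. The two conventions agree when $\lambda=1$.)

The JIT LP deposits against an informed order only if doing so is profitable. The trader then loses money at the enlarged depth, and hence also at $L=1$. So the informed trader orders as if there were no JIT LP, and the passive LPs' payoff $\mathcal C<0$ from informed trading depends on neither $\pi$ nor $\lambda$. They deposit if and only if $\alpha\mathcal C+(1-\alpha)\mathcal R(\pi)\ge0$. The JIT LP can therefore cause a liquidity freeze only by lowering $\mathcal R$.

## 3 The Effects of Just-in-Time Liquidity in Weighted Pools

We first solve the trading subgame. All proofs are in the appendix. For a direction with output weight $w$, set
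$$\mu_0=2\ell_0\varphi,\qquad \tau^0=(1-\pi)\big(1-(1+2w\varphi)^{-1/w}\big),\qquad \underline\tau=\tau^0+\frac{3\pi\varphi}{6+4(1+w)\varphi}.$$

**Proposition 3.1.** *In a weighted pool with $f>0$ and $\pi,\lambda\in(0,1]$, the uninformed trader's equilibrium order $\mu$ and the JIT LP's response are unique for every $\zeta_U>1+f$.*

- *If $\tau<\tau^0$, then $\mu<\mu_0$ and $L=\infty$.*
- *If $\tau^0\le\tau\le\underline\tau$, then $\mu=\mu_0$ and $L=\infty$.*
- *If $\tau>\underline\tau$, then $\mu>\mu_0$ and $L<\infty$.*

*Under a constraint $L\le\bar L$, equilibrium orders and revenues converge to those of this equilibrium as $\bar L\to\infty$.*

Let $\underline\zeta$ be the shock corresponding to $\max_i\underline\tau_i$, above which deposits are finite in both directions. For $w=1/2$ and $\lambda=1$, it equals CJZ's cutoff $2(1+f)^3/(2+\pi f(3+f))$.

When $\pi=0$ we have $V=H(\tau)$. We therefore define the *gains*
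$$\Delta_i=V_i-H_i(\tau),\qquad \Delta=\sum_i\psi_i\Delta_i=\frac{\mathcal R(\pi)-\mathcal R(0)}{f}.$$

**Definition (CJZ).** The JIT LP *complements* the passive LPs if $\Delta\ge0$, and *crowds them out* if $\Delta<0$.

**Theorem 3.2.** *Consider any weighted pool, any $f>0$, any $\pi,\lambda\in(0,1]$, and any probabilities $\psi_i$.*

1. *The gain $\Delta$ is continuous and strictly increasing in $\zeta_U$ on $[\underline\zeta,\infty)$, and is positive for large $\zeta_U$.*
2. *If $\Delta(\underline\zeta)\ge0$, the JIT LP complements the passive LPs on this whole range. Otherwise there is $\zeta^\star>\underline\zeta$ such that, on this range, it complements them if and only if $\zeta_U\ge\zeta^\star$.*
3. *Over all shocks $\tau\in(0,1)$, each $\Delta_i$ is positive for $\tau\le\tau_i^0$, strictly decreasing between $\tau^0_i$ and $\underline\tau_i$, and strictly increasing thereafter. The set of $\zeta_U$ with $\Delta_i<0$ is a bounded open interval, possibly empty.*

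Part 2 with $w=1/2$ and $\lambda=1$ is CJZ's dichotomy.

To see the forces at work, fix an order above $\mu_0$. Let $z$ and $\hat z$ be the pool's marginal slippage with and without the JIT LP. Let $n$ be the trader's marginal slippage cost when the JIT LP is present. It differs from $z$ because a larger order also changes the deposit. The first-order condition is $\tau=(1-\pi)\hat z+\pi n$, so
$$\Delta_i=\underbrace{(1-\pi)H(\hat z)+\pi H(n)-H(\tau)}_{J}\;+\;\pi\big(H(z)-H(n)\big)\;+\;\pi(1-\lambda)(\mu-y).\tag{3}$$

The term $J$ is nonnegative: uncertainty about the JIT LP's arrival spreads out the price move, and volume is convex in that move. The second term is negative when a larger order would shrink the JIT deposit, which makes the trader hold back. The third term is the transfer. We prove that none of the three falls as the order grows, and that the second strictly rises.

In CJZ's own setting we can say which case of the dichotomy occurs.

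**Theorem 3.3.** *Consider the constant product pool with $\lambda=1$, $f>0$ and $\pi\in(0,1]$, and put $r=(1+f)/(2+f)$. Crowding out occurs for some $\zeta_U$ if and only if*
$$2f(3+f)(1-\pi)^2<4r(1-\pi)+\pi r^2.\tag{4}$$
*This holds for every $\pi$ when $f\le1/3$. Under (4), crowding out occurs exactly on an interval $(\zeta_\star,\zeta^\star)$ containing $\underline\zeta$, where*
$$\zeta_\star=(1+f)\Big(\frac{v+\sqrt{v^2+4}}2\Big)^2,\qquad v=(1-\pi)\frac{f(2+f)}{1+f}.$$
*Moreover, $\zeta^\star\le(\sqrt f+\sqrt{1+f})^2$, with equality if and only if $\pi=1$.*

A shock of at least $(\sqrt f+\sqrt{1+f})^2$ thus rules out crowding out in this pool at every arrival probability.

## 4 Worst-Case Losses and Fee Reallocation

Theorem 3.2 places the worst loss in each direction at $\underline\tau$, where the equilibrium is explicit. This yields bounds that hold at all shock sizes.

**Theorem 4.1.** *In any weighted pool with $\lambda=1$, for all $f>0$, $\pi\in(0,1]$ and $\zeta_U>1+f$,*
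$$\mathcal R(0)-\mathcal R(\pi)<\pi\ell_0f\log(1+f),\qquad \mathcal R(\pi)\ge\frac{4(1-\pi)}{4-3\pi}\,\mathcal R(0).$$
*Both bounds are asymptotically attained at $\zeta_U=\underline\zeta$ as $f\to0$.*

For instance, a JIT LP that arrives half of the time costs passive LPs at most a fifth of $\mathcal R(0)$.

**Theorem 4.2.** *Consider any weighted pool and any $\pi\in(0,1]$.*

- *If $0<\lambda\le1/2$, then $\mathcal R(\pi)>\mathcal R(0)$ for all $f>0$ and $\zeta_U>1+f$.*
- *If $\lambda>1/2$, then for every sufficiently small $f$ there is crowding out at some $\zeta_U>\underline\zeta$.*

An equal split therefore prevents JIT-induced freezes without any knowledge of the weights, the fee, the arrival probability or the shock. The JIT LP's response to an uninformed order does not depend on $\zeta_U$. Hence the bounds of Theorem 4.1 and the first part of Theorem 4.2 also hold in expectation when $\zeta_U$ is random.

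## 5 Just-in-Time Liquidity under General Pricing Curves

Regularity is preserved when depths are added, so it covers any combination of weighted pools with different weights. It also covers the logarithmic market scoring rule (Hanson 2003), whose depth is proportional to $1/((1-z)(1-z+h))$ for some $h>0$. As before, $\underline\zeta$ is the shock above which deposits are finite in both directions.

**Theorem 5.1.** *Let both trading curves be regular and let $\lambda=1$. There is $f_0>0$ such that, for all $f<f_0$ and $\pi\in(0,1]$, some $\zeta^\star>\underline\zeta$ has the following property. In every equilibrium with $\zeta_U>\underline\zeta$, the JIT LP complements the passive LPs if and only if $\zeta_U\ge\zeta^\star$. As $f\to0$, uniformly in $\pi$,*
$$\zeta^\star=1+2(2-\pi)\sqrt{f/\Gamma}+O(f),$$
*where*
$$\Gamma=\tfrac23\bar\kappa+2(1-\pi)(2\bar\kappa-1),\qquad \bar\kappa=\frac{\sum_i\psi_i\ell_i(0)\kappa_i(0)}{\sum_i\psi_i\ell_i(0)}.$$
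*In particular,*
$$\zeta^\star=1+\frac{2(2-\pi)}{\sqrt{5-4\pi}}\sqrt f+O(f)\tag{5}$$
*for the constant product pool. Formula (5) also holds whenever buys and sells are equally likely and the two regular curves are branches of one smooth invariant curve.*

The coefficient in (5) falls from $4/\sqrt5$ near $\pi=0$ to $\sqrt3$ at $\pi=1/2$, and then rises to $2$ at $\pi=1$. For small fees, the threshold is therefore not monotone in the arrival probability. At some shock sizes, passive LPs are hurt both by a rare JIT LP and by a certain one, yet helped by one that arrives half of the time.

The threshold property fails for arbitrary curves.

**Proposition 5.2.** *For every $N$ there is a trading curve with the following property. If it is used in both directions, $\pi=\lambda=1$, and $f$ is sufficiently small, then $\Delta$ changes sign at least $N$ times on $\zeta_U>\underline\zeta$.*

## 6 Conclusion

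In weighted pools, CJZ's threshold follows from a stronger fact: once JIT deposits are finite, the passive LPs' gain rises with the trader's shock. This identifies the worst case, bounds the loss, and shows that an equal split of JIT fees removes it. For other regular curves we have proved the threshold only for small fees. All of our results keep CJZ's assumptions that the JIT LP deposits along the pool's own curve and that uninformed trades are fully reversed. We have not treated a JIT LP that chooses its own price range.

## A Proofs

### A.1 Change of Variables

Fix a regular curve and regard all quantities as functions of $z\in(0,1)$. Let $Q=\int_0^zq$ and $\rho=Q/q$. Integration by parts gives $s=z-\rho$. Define
$$\theta=s'=\frac{Q\ell}{q^2},\qquad a=2\theta-1,\qquad k=\kappa\rho,$$
$$\sigma=\frac{\rho}{\varphi+z}\in(0,1),\qquad e=1-\theta-\sigma,\qquad D=\theta-e=a+\sigma.$$
A dot denotes the operator $\rho\,d/dz$. Direct differentiation gives
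$$\rho'=1-\theta,\quad \dot q=\theta q,\quad \dot a=(1+a)(k-a),\quad \dot k=\rho^2\kappa'+\tfrac12k(1-a),\quad \dot\sigma=\sigma e.\tag{6}$$

Since $(aq^2)'=2Q\ell'>0$, we have $a>0$ and $D>0$. As $z\to0$, Taylor expansion gives $\rho\sim z/2$, $a\sim\kappa_0z/3$ and $\sigma\sim z/(2\varphi)$. As $z\to1$, we have $q\to\infty$ and $s\to1$.

### A.2 The JIT LP's Best Response

**Lemma A.1.** *Let $M=q(\varphi+z)/\rho$. Then $M$ increases strictly from $\mu_0=2\ell_0\varphi$ to $\infty$, and $M-q$ is increasing. The unique best response to $\mu$ is $y=0$ if $\mu\le\mu_0$, and otherwise $y=q(z)$ with $M(z)=\mu$. In the latter case, the marginal cost $n=\frac{d}{d\mu}[\mu\,s(y(\mu))]$ satisfies*
$$n=s+\frac{\rho\theta}{D},\qquad W:=n-z=\frac{\rho e}{D},\qquad n_0:=n(0+)=\frac{3\varphi}{6+4\kappa_0\varphi}.$$

*Proof.* By (6), $\dot M/M=D>0$ and $(q/\rho)^{\cdot}=a\,q/\rho>0$. Since $M-q=(\varphi+s)q/\rho$, the first claims follow. The derivative of $(\mu-q)(\varphi+s)$ in $z$ is $\theta(\mu-M)$, which identifies the best response. It is feasible because $M>q$. Finally, $n=s+M\theta/M'$, and the limit $n_0$ follows from the expansions at zero. ∎

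We need three expressions for the derivative of $n$. Put
$$S=\tfrac32a-k,\qquad Z=\tfrac12a(3+a)-k.$$
From (6), $\dot eD-e\dot D=-(1-\sigma)\theta(k-a)-\theta\sigma e$. Also $(1-\theta)D-\theta\sigma=ae$. Hence
$$W'=\frac{ae^2-(1-\sigma)\theta(k-a)}{D^2}.\tag{7}$$
Substituting $1-\sigma=\theta+e$, $\kappa W=ke/D$ and $2\theta e=\theta^2+e^2-D^2$ into (7) gives
$$W'=-\kappa W-\frac a2+S\,\frac{\theta^2+e^2}{D^2}.\tag{8}$$
Substituting instead $e=\theta-D$ and $1+a=2\theta$ gives
$$n'=1+W'=\frac{\theta}{D^2}\big(Z+\sigma(a+k)+2\sigma^2\big).\tag{9}$$

We write $\hat z=1-g'(M)$ and $\hat z_0=1-g'(\mu_0)$. The marginal expected slippage cost in (1) is $(1-\pi)(1-g'(\mu))$ for $\mu<\mu_0$. For $\mu=M(z)$ it is
$$\tau(z)=(1-\pi)\hat z+\pi n>s.\tag{10}$$
The objective (1) is continuous and tends to $-\infty$, so an optimal order exists. If $\tau>\tau(0+)$, every optimal order exceeds $\mu_0$ and satisfies $\tau(z)=\tau$.

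### A.3 Curvature Inequalities for Weighted Pools

We use the following comparison principle. Suppose $U(0+)=0$ and $\dot U+GU\ge0$, where $G$ is continuous, and nonnegative near zero. Then $U\ge0$, strictly so if the differential inequality is strict. Indeed, an integrating factor $I=\exp\int G/\rho$ is positive and is bounded near zero, so $IU$ increases from the limit zero.

In a weighted pool, put $\chi=1/(1+w)\in(1/2,1)$. Then $\kappa'=\chi\kappa^2$, and (6) becomes the closed system
$$\dot a=(1+a)(k-a),\qquad \dot k=\chi k^2+\tfrac12k(1-a).$$

**Lemma A.2.** *In a weighted pool, $(1-\chi)k<a<k$, $Z>0$, and $S\le\gamma k^2$, where*
$$\gamma=\max\Big\{0,\frac13-\frac\chi2\Big\}=\frac{(2w-1)^+}{6(1+w)}<\frac1{12}.$$

*Proof.* We apply the comparison principle four times. Each time $G\to1$ at zero, because $a,k\to0$.

For $U=k-a$,
$$\dot U+(1+a-\tfrac12k)U=\tfrac12k+(\chi-\tfrac12)k^2>0.$$

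For $U=a-(1-\chi)k$,
$$\dot U+(1+a-\chi k)U=k\big(\chi-\tfrac12(1-\chi)(1-a)\big)>0.$$

For $Z=k_*-k$, where $k_*=a(3+a)/2$,
$$\dot Z+\big(1+3a+a^2-\chi(k+k_*)\big)Z=(1-\chi)k_*^2+\tfrac14a^2(1+a)^2>0.$$

Finally, $\dot S=(\tfrac23-\chi)k^2-S-\tfrac23S^2$. So $U=\gamma k^2-S$ satisfies
$$\dot U+U=\gamma k^2(2\chi k-a)+(2\gamma-\tfrac23+\chi)k^2+\tfrac23S^2\ge0,$$
since $2\chi k>k>a$. ∎

**Lemma A.3.** *In a weighted pool, $n<\hat z$ on $[0,1)$. On $(0,1)$,*
$$0<\frac{n'}{1-n}\le\frac1{1-z}\le\frac{\hat z'}{1-\hat z},\qquad H'(n)\,n'<H'(z).$$

*Proof.* Equation (9) and $Z>0$ give $n'>0$. Since $n_0<1$, we may work on the maximal interval starting at zero on which $n<1$. Put $\xi=|W|/(1-z)$, so that $\kappa|W|=(1+w)\xi$.

*Case $W>0$.* Here $e>0$, so $a<1$. Also $(1-n)/(1-z)=1-\xi\in(0,1)$. If $S>0$, then $k<3a/2$, and so $S\le k^2/12\le a/4$. Moreover,
$$\theta^2+e^2=(D+e)^2+e^2\le2D^2+3e^2.$$
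Whatever the sign of $S$, equation (8) and Lemma A.2 therefore give $W'\le-\kappa W+3\gamma\kappa^2W^2$. Since $3\gamma(1+w)^2\le w(1+w)/2$,
$$n'\le1-(1+w)\xi+\tfrac12w(1+w)\xi^2\le(1-\xi)^{1+w}=\frac{\ell(z)}{\ell(n)}.$$
The second inequality holds because the second derivative of $(1-\xi)^{1+w}$ is at least $w(1+w)$. It follows that $n'\le1-\xi$ and $H'(n)n'\le(2-n)\ell(z)<H'(z)$.

*Case $W\le0$.* Here $(1-n)/(1-z)=1+\xi$ and $D-2|e|=1-\sigma>0$. By (7) and $a<k$,
$$W'<\frac{ae^2}{D^2}\le\frac{k|e|}{2D}=\frac{(1+w)\xi}2.$$
Hence $n'<1+\xi$. By Bernoulli's inequality and $n>0$,
$$n'<\Big(1+\frac\xi2\Big)^{1+w}\le(1+\xi)^w\Big(1+\frac{\xi}{2-n}\Big)=\frac{H'(z)}{H'(n)}.$$

In both cases $(1-n)/(1-z)$ is nondecreasing. So $n$ never reaches one, and the bounds hold on all of $(0,1)$.

Next, $X+q=X(1-z)^{-w}$ gives
$$\Big(\frac{1-z}{1-\hat z}\Big)^w=\frac{X+M}{X+q}=1+\frac{\varphi+s}{X}\cdot\frac{q(1-z)^w}{\rho}.$$
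The dot derivative of the logarithm of the last factor is $a-(1-\chi)k>0$. Thus $(1-z)/(1-\hat z)$ increases, which is the bound on $\hat z'$.

It follows that $(1-n)/(1-\hat z)$ increases too. It exceeds one at $z=0$, because
$$\hat z_0=1-(1+2w\varphi)^{-1/w}\ge\frac{2\varphi}{1+2\varphi}>n_0.\qquad∎$$

### A.4 Proof of Proposition 3.1

On $(0,\mu_0)$ the marginal cost rises from $0$ to $\tau^0=(1-\pi)\hat z_0$, strictly unless $\pi=1$. At $\mu_0$ it jumps to $\underline\tau=\tau^0+\pi n_0$. By Lemma A.3 and (10), it then increases strictly and continuously to $1$. This proves uniqueness and the three cases.

Under the constraint $L\le\bar L$, the proof of Lemma A.1 shows that the response is $\max\{y(\mu),\mu/\bar L\}$. The trader's objective is then at most (1), and converges to (1) locally uniformly. Since (1) tends to $-\infty$ and has a unique maximizer, optimal orders converge. So does (2). ∎

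### A.5 Proof of Theorem 3.2

Fix a direction and let $\tau\ge\underline\tau$. Since $\tau(z)$ is strictly increasing, it suffices to differentiate (3) in $z$. The second term is strictly increasing by Lemma A.3. The third is nondecreasing by Lemma A.1. For the first,
$$J'=(1-\pi)\big(H'(\hat z)-H'(\tau)\big)\hat z'+\pi\big(H'(n)-H'(\tau)\big)n'.$$
Since $n\le\tau\le\hat z$, the first difference is nonnegative and the second is nonpositive. We may therefore insert the lower bound on $\hat z'$ and the upper bound on $n'$ from Lemma A.3. With $K(u)=(1-u)H'(u)$, this gives
$$(1-z)J'\ge(1-\pi)K(\hat z)+\pi K(n)-K(\tau).$$
The function $K(u)=\ell_0\big((1-u)^{-w}+(1-u)^{1-w}\big)$ is convex, since
$$K''(u)=\ell_0w(1-u)^{-w-2}\big(1+w-(1-w)(1-u)\big)>0.$$
Hence $J'\ge0$, and $\Delta_i$ is strictly increasing.

Next, $\sigma$ is positive and tends to zero as $z\to1$. So $\dot\sigma=\sigma e<0$ at some point. There $n<z$, and (3) gives $\Delta_i>0$. By monotonicity, $\Delta_i$ stays positive afterward. Summing over directions proves parts 1 and 2.

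If $0<\tau\le\tau^0$, then $\pi<1$ and
$$\Delta_i=(1-\pi)H\Big(\frac\tau{1-\pi}\Big)-H(\tau)+\pi(1-\lambda)\mu>0,$$
because $H$ is strictly convex and $H(0)=0$. Between $\tau^0$ and $\underline\tau$, the volume $V$ is constant while $H(\tau)$ increases. The order is continuous in $\tau$, so $\Delta_i$ is too. Part 3 follows. ∎

### A.6 Proof of Theorem 3.3

The two directions coincide. Put $c=1+f$, $t=1+y$, $x=1+\mu$ and $m=1-n$. Lemma A.1 gives
$$x=ct^2,\qquad 1-z=t^{-2},\qquad 1-\hat z=x^{-2},\qquad m=\frac1{2t}+\frac1{2ct^3}.$$
Also $H(z)=h(1-z)$, where $h(P)=P^{-1/2}-P^{1/2}$.

**The criterion.** By Theorem 3.2, crowding out occurs somewhere if and only if it occurs at $\underline\tau$, where $t=1$. There $V=v$, and
$$c^2(1-\underline\tau)=1+\tfrac12\pi f(3+f),\qquad c\,\underline\tau=v+\tfrac12\pi f.$$
The condition is $v<\underline\tau/\sqrt{1-\underline\tau}$. For $\pi=1$ it holds, as does (4). For $\pi<1$ it reads
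$$1+\tfrac12\pi f(3+f)<\Big(1+\frac{\pi r}{2(1-\pi)}\Big)^2,$$
which rearranges to (4).

If $f\le1/3$, then $f^3+5f^2+4f<2$. This says that $f(3+f)<2r$, which implies (4). The lower endpoint of the interval solves $h(c/\zeta_\star)=v$, which gives the stated formula.

**The upper endpoint.** Let $b=\sqrt{f/c}\in(0,1)$ and $T=1+b$. Then
$$cT^2=(\sqrt f+\sqrt{1+f})^2,\qquad \frac1c=T(2-T),\qquad W=\frac{b^2-y^2}{2t^3}.$$
For $\pi=1$, the gain $H(z)-H(n)$ vanishes at $t=T$, where $m=T^{-2}$. So $\zeta^\star=cT^2$.

For $\pi\in(0,1)$ we claim that
$$t\ge1\ \text{ and }\ (1-\pi)x^{-2}+\pi m=T^{-2}\quad\Longrightarrow\quad\Delta>0.\tag{11}$$
By Lemma A.3, $x^{-2}<T^{-2}<m$. Since $m$ decreases in $t$, we get $t<T<x$. The gap between $h$ and its tangent at $T^{-2}$, evaluated at $u^{-2}$, is
$$B(u)=\frac{(T-u)^2(T^2+2Tu+1)}{2u^2T}.$$
Since $h'(T^{-2})=-T(T^2+1)/2$,
$$\frac\Delta\pi=\frac{m-T^{-2}}{T^{-2}-x^{-2}}\,B(x)+B(t)-\frac{T(T^2+1)}2\,W.\tag{12}$$
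We multiply (12) by $4t^3/(T-t)$ and treat the three terms in turn.

For the first term, note that
$$\frac{B(x)}{T^{-2}-x^{-2}}=\frac{T(x-T)(T^2+2Tx+1)}{2(x+T)}\ge T(x-T),\qquad m-T^{-2}=\frac{(T-t)E}{2t^3T^2},$$
where $E=2t(T+t)-T^2(b+y)$. The quantity $E$ increases in $t$, and at $t=1$ it exceeds $3T^2(2-T)$ by $(1-b)^2+2b^3$. Using $x=t^2/(T(2-T))$, the first term contributes at least
$$6\big(t^2-T^2(2-T)\big)=6(y^2+2y-b+b^2+b^3).$$

The second term contributes $2t(T-t)(T+T^{-1}+2t)\ge8(b-y)$. The third contributes $-(2+4b+3b^2+b^3)(b+y)$. The total is at least
$$6y^2+(2-4b-3b^2-b^3)y+2b^2+3b^3-b^4\ \ge\ 6y^2-6by+2b^2>0.$$
This proves (11).

If $cT^2\ge\underline\zeta$, then (11) gives $\Delta(cT^2)>0$, so $\zeta^\star<cT^2$ under (4). If $cT^2<\underline\zeta$, then at $t=1$ we have $(1-\pi)c^{-2}+\pi m<T^{-2}<m$. So the hypothesis of (11) holds at $t=1$ for some $\pi'\in(\pi,1)$. The gain at $t=1$ is concave in the arrival probability, vanishes at $0$, and is positive at $\pi'$. It is therefore positive at $\pi$, so (4) fails. ∎

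### A.7 Expansions for Small Fees

Write $O_j$ for $O((s+\varphi)^j)$, uniformly in $\pi$.

**Lemma A.4.** *For a regular curve, put $\beta=2\kappa_0/3\ge1/3$. Near $s=\varphi=0$,*
$$\tau=2(2-\pi)s+(2-\tfrac32\pi)\varphi+O_2.$$
*The first two terms of (3), divided by $\pi\ell_0$, sum to*
$$-\varphi+\beta s^2+\varphi s+\tfrac18(5\beta+1)\varphi^2+\tfrac12(1-\pi)(3\beta-1)(2s+\tfrac32\varphi)^2+O_3.$$
*Both expansions may be differentiated in $s$. The third term of (3) is $2\pi\ell_0(1-\lambda)(\varphi+s+O_2)$.*

*Proof.* The map $y\mapsto s$ is smooth, with positive derivative at zero. Its inverse is $Y(s)=2\ell_0(s+\beta s^2+O(s^3))$. In this coordinate,
$$z=s+\frac{Y}{Y_s},\qquad M=Y+(\varphi+s)Y_s,\qquad n=s+\frac M{M_s}.\tag{13}$$
These functions are smooth in $(s,\varphi)$ near the origin, and
$$z=2s-\beta s^2+O_3,\qquad \hat z=4s+2\varphi+O_2,$$
$$n=2s+\tfrac12\varphi-\tfrac12\beta(3s^2+3s\varphi+\varphi^2)+O_3.$$
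The expression $J+\pi(H(z)-H(n))$ is smooth in $(s,\varphi,\pi)$ and vanishes at $\pi=0$. So its quotient by $\pi$ is smooth for $\pi\in[0,1]$, which justifies the uniformity and the differentiation.

To finish, use $H'(0)=2\ell_0$, $H''(0)=(3\beta-1)\ell_0$, and
$$J/\pi=\tfrac12(1-\pi)H''(0)(\hat z-n)^2+O_3.\qquad∎$$

### A.8 Proofs of Theorems 4.1 and 4.2

**Lemma A.5.** *In a weighted pool, $H(n_0)<\ell_0\log(1+\varphi)\le H(\hat z_0)/4$.*

*Proof.* All three quantities vanish at $\varphi=0$, so we compare their derivatives in $\varphi$. We have
$$\frac{dn_0}{d\varphi}=\frac{18}{(6+4\kappa_0\varphi)^2},\qquad (1-n_0)^{\kappa_0}\ge1-\kappa_0n_0>0,\qquad 2-n_0\le\frac4{2+n_0}.$$
Since $\kappa_0>1$,
$$\frac{dH(n_0)}{d\varphi}\le\frac{72\ell_0}{(6+\kappa_0\varphi)(12+8\kappa_0\varphi+3\varphi)}\le\frac{72\ell_0}{(6+\varphi)(12+11\varphi)}<\frac{\ell_0}{1+\varphi}.$$
On the other hand, $H(\hat z_0)=\mu_0+g(\mu_0)$ and $g'(\mu_0)\ge\exp(-2\varphi)$. Hence
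$$\frac{dH(\hat z_0)}{d\varphi}\ge2\ell_0\big(1+\exp(-2\varphi)\big)=\frac{4\ell_0}{1+\tanh\varphi}\ge\frac{4\ell_0}{1+\varphi}.\qquad∎$$

By Theorem 3.2, if $\Delta_i$ is ever nonpositive, its minimum is at $\underline\tau_i$. There, (3) gives
$$\Delta_i\ge\pi\big(2(1-\lambda)\ell_0\varphi-H(n_0)\big).\tag{14}$$
For $\lambda\le1/2$ this is positive by Lemma A.5. This proves the first part of Theorem 4.2.

For $\lambda=1$, (14) gives $H(\tau)-V\le\pi H(n_0)$ at every shock. With Lemma A.5, this yields the first bound of Theorem 4.1. If $\Delta_i<0$, then $\mu\ge\mu_0$, so
$$V\ge(1-\pi)H(\hat z_0)\ge4(1-\pi)H(n_0).$$
Thus $4(1-\pi)(H(\tau)-V)\le\pi V$. This inequality is trivial when $\Delta_i\ge0$. Rearranging it and summing over directions gives the second bound.

For sharpness, take $\zeta_U=\underline\zeta$ and let $f\to0$. Both cutoffs $\underline\tau_i$ equal $(2-\frac32\pi)\varphi+O(\varphi^2)$. By Lemma A.4, $s=O(\varphi^2)$ in both directions, and
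$$\Delta=\pi\ell_0(1-2\lambda)\varphi+O(\varphi^2),\qquad \mathcal R(0)/f=\ell_0(4-3\pi)\varphi+O(\varphi^2).$$
With $\lambda=1$, both bounds of Theorem 4.1 are attained asymptotically. With $\lambda>1/2$ and $f$ small, $\Delta$ is negative at $\underline\zeta$, and by continuity just above it. ∎

### A.9 Proof of Theorem 5.1

**Lemma A.6.** *For a regular curve, if $\theta(z)<1$, then $\theta$ is strictly increasing on $(0,z]$.*

*Proof.* By (6),
$$\big(q^2(k-a)\big)^{\cdot}=q^2\big(\rho^2\kappa'+\tfrac12k(1-a)\big).$$
So $k>a$ and $\dot a>0$ up to and including the first point $z_1$ at which $a=1$, or everywhere if there is no such point.

Since $k=\theta\kappa q/\ell$, we have $\kappa q>\ell$ at $z_1$. This persists beyond $z_1$, because $(\kappa q-\ell)'=\kappa'q\ge0$. At any later point with $a=1$ we thus have $k>1$ and $\dot a>0$. Hence $a\ge1$, that is $\theta\ge1$, on $[z_1,1)$. ∎

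**Small shocks.** By Lemma A.4,
$$\partial_s\tau=2(2-\pi)+O_1,\qquad \frac{\partial_s\Delta_i}{\pi\ell_0}\ge2\beta s+f+O_2.$$
Choose $s_1>0$ such that both derivatives are positive for $s\le s_1$, all small $f$, all $\pi$, and both directions. By (10), any solution of the first-order condition with $\tau\le s_1$ has $s<s_1$. So for $\max_i\underline\tau_i<\tau\le s_1$, the equilibrium is unique and $\Delta$ is continuous and strictly increasing.

For $\tau=O(\sqrt f)$, we have $s=\tau/(2(2-\pi))+O(f)$. Hence
$$\frac{\Delta}{\pi\sum_i\psi_i\ell_i(0)}=-f+\frac{\Gamma\tau^2}{4(2-\pi)^2}+O(f^{3/2}).$$
Note that $\Gamma\ge1/3$ and $\underline\tau_i=O(f)$. For a large constant $C$ and small $f$, the gain therefore changes sign between the two points $2(2-\pi)\sqrt{f/\Gamma}\pm Cf$, both of which lie in the range above. Since $\zeta_U=(1+f)/(1-\tau)$, this gives $\zeta^\star$ and its expansion.

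**Large shocks.** Let $\tau>s_1$. By Lemma A.4, for small $f$ every solution of the first-order condition has $z\ge z_2$, where $z_2>0$ does not depend on $f$ or $\pi$. We claim that $e<0$ at such a solution. This is immediate if $\theta\ge1$. If $\theta<1$, Lemma A.6 gives
$$(f+z)e=f(1-\theta)-(z\theta-s)\le\frac f2-\int_0^{z_2}u\,\theta'(u)\,du.$$
The integral is a positive constant, so $e<0$ for small $f$.

Thus $n<z$, and $\tau<(1-\pi)\hat z+\pi z$. Since $H$ is increasing and convex, $H(\tau)<(1-\pi)H(\hat z)+\pi H(z)=V$. So $\Delta>0$ in every equilibrium.

**Formula (5).** The constant product pool has $\kappa_0=3/2$. More generally, suppose one branch of a smooth invariant curve is $g(y)=y-A_2y^2+A_3y^3+O(y^4)$. The other branch is
$$-g^{-1}(-y)=y-A_2y^2+(2A_2^2-A_3)y^3+O(y^4).$$
Since $\ell_0=-1/g''(0)$ and $\kappa_0=g'''(0)/g''(0)^2$, the two depths agree and the two values of $\kappa_0$ sum to $3$. With equal probabilities, $\bar\kappa=3/2$ and $\Gamma=5-4\pi$. ∎

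### A.10 Proof of Proposition 5.2

Take a smooth function $\eta$ supported in $(1/50,1/20)$ such that $(s\eta')'$ changes sign at least $N$ times. For $s\in[0,1/3]$, set
$$Y(s)=2s\exp(\varepsilon\eta(s)),\qquad g(Y(s))=(1-s)Y(s).$$
Define $z$, $M$ and $n$ by (13). At $\varepsilon=0$ they equal $2s$, $4s+2f$ and $2s+f/2$. Fix $\varepsilon>0$ so small that $Y$ and these three functions have positive derivatives for all small $f$. Then $g''<0$ and $g'\ge1/3$ on $[0,2/3]$, so $g$ extends to a trading curve.

The JIT LP's payoff has derivative $\mu-M(s)$ in $s$. Orders $\mu\le M(1/8)=1/2+2f$ involve only the specified part of the curve, so the response to them is as in Lemma A.1. Larger orders receive $s\ge1/8$ and are unprofitable when $\tau<1/8$. For $\tau\in(f/2,1/8)$, the unique equilibrium outcome therefore solves $n(s)=\tau$. As $\tau$ varies over this range, $s$ sweeps through the support of $\eta$.

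The gain $\Delta=H(z)-H(n)$ has the sign of $Y/Y_s-M/M_s$. This is the sign of
$$(M/Y)_s=\varepsilon(s\eta')'+f(\varepsilon\eta''-s^{-2}),$$
which changes at least $N$ times when $f$ is small. ∎
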